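# Sharp last-iterate rate of the policy gradient primal-dual method for diffuse, nondegenerate constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study individual iterates of the Policy Gradient Primal-Dual (PG-PD) method with exact gradients and constant stepsizes, without regularization, optimism, or averaging. We consider strictly feasible constrained Markov decision processes whose initial distribution is comparable to uniform and whose transition probabilities are $O(1/|S|)$. We assume an action-gap condition, which lets a fraction $\kappa$ of the states have tied actions, and quadratic growth of the dual function. If the dual stepsize is below a threshold, the optimality gap and constraint violation of the $t$-th policy are $O((1/t+\kappa)^{3/2})$ from any initial point, with a constant independent of $|S|$. An explicit instance shows that this bound is sharp in both $t$ and $\kappa$. When rewards and constraint offsets are randomly perturbed, the action-gap and growth conditions hold with high probability and $\kappa=O(1/|S|)$. The persistent oscillation then has size $O(|S|^{-3/2})$.

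## I. Introduction

The simplest way to solve a constrained Markov decision process (CMDP) by policy search is to run projected gradient ascent on the policy and projected descent on the Lagrange multiplier. Ding, Zhang, Başar, and Jovanović [1] asked how fast this PG-PD method reaches a global optimum. They proved an $O(T^{-1/4})$ rate for the optimality gap and constraint violation averaged over $T$ iterations.

Such an average lets violations cancel, and it does not certify the policy that is finally deployed. On small examples the iterates of Lagrangian methods oscillate indefinitely [2]–[4]. Later work therefore obtained last-iterate guarantees by changing the algorithm. We ask how large the oscillation of the *unchanged* algorithm is when there are many states.

**Our contribution:** We determine its worst-case size for strictly feasible CMDPs that are diffuse and nondegenerate (Assumptions 1–3), with any fixed number of constraints and exact gradients. Let the primal stepsize be $\eta_1=\eta|S|$, and let the dual stepsize $\eta_2$ be at most a small constant times $\min\{1,\eta\}$. For large $t$ and a small fraction $\kappa$ of tied states, Theorem 1 bounds the error of the $t$-th policy by a constant times

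$$\sqrt{\frac{\eta}{\eta_2}}\left(\frac1{\eta t}+\kappa\right)^{3/2}.$$

Theorem 3 matches this bound, in the worst case over initial points, in its dependence on $t$, $\kappa$, and both stepsizes. Theorem 2 shows that randomly perturbed instances are nondegenerate with $\kappa=O(1/|S|)$, with high probability.

Because the exponent exceeds one, the transient errors are summable without cancellation. The residual $|S|^{-3/2}$ also lies below the error of order $1/|S|$ that deterministic policies can be forced to incur. The damping comes from the projection onto the simplex: states with a small action gap repeatedly hit its boundary and lose their velocity.

**Related work:** For primal-dual policy gradient on concave CMDPs, [5] proves an averaged rate of $T^{-1/3}$. Last-iterate guarantees at accuracy $\epsilon$ are known for modified methods. Regularized single-loop methods need $\tilde O(\epsilon^{-6})$ iterations in [2] and $\tilde O(\epsilon^{-3.5})$ in [4]. A bundle-level method needs $\tilde O(\epsilon^{-1})$ oracle calls [6]. Linear rates are known for an optimistic method, with problem-dependent constants [2], and for a cutting-plane method with an inner solver [7]. These results do not need our Assumptions 2 and 3, and they reach arbitrary accuracy. Ours gives $O(\epsilon^{-2/3})$ iterations for the original method, for $\epsilon$ down to order $\kappa^{3/2}$.

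Several ideas are borrowed. Randomization becomes unnecessary in nonatomic CMDPs [8], and the effect of private payoff noise on learning dynamics is studied in [9]. Assumption 2 is a smooth-transition condition in the sense of [10], and Assumption 3(a) is an action-gap condition as in [11]. Monotone improvement of projected policy gradient at any stepsize appears in [12]. Combining an averaged bound with a monotone residual is the last-iterate strategy of [13]. Smoothed analysis [14] was applied to optimistic and extragradient methods in [15]. Our version uses the isolation argument of [16] and sliding paraboloids as in [17]. The main new step is the damping estimate in Lemma 3.

**Paper organization:** Section II states the problem and the assumptions. Section III gives the method and its last-iterate rate. Section IV treats perturbed instances and the lower bound, and Section V concludes. The lemmas are proved in the appendix.

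## II. Constrained Markov Decision Processes

Consider $\mathrm{CMDP}(S,A,P,r,g,b,\gamma,\rho)$ with $n=|S|$ states, finitely many actions, and horizon $H=1/(1-\gamma)$. The reward $r$ and the utilities $g=(g_1,\dots,g_m)$ take values in $[0,1]$, and $b\in[0,H]^m$. A policy is an array $\theta\in\Theta=\Delta_A^{n}$ with rows $\theta(s)$. For a reward $\varphi$, let $V^\theta_\varphi$ and $Q^\theta_\varphi$ be its discounted value functions. The problem is

$$\underset{\theta\in\Theta}{\text{maximize}}\ V_r^\theta(\rho)\quad\text{subject to}\quad h(\theta):=V_g^\theta(\rho)-b\ge0. \tag{1}$$

Let $\theta^\star$ be a solution and $V^\star$ its value. The error of a single policy is

$$\mathrm{Err}(\theta):=|V^\star-V_r^\theta(\rho)|+\big|[-h(\theta)]_+\big|,$$

where $|\cdot|$ is the Euclidean norm. The Lagrangian and the dual function are

$$\mathcal L(\theta,\lambda)=V_r^\theta(\rho)+\langle\lambda,h(\theta)\rangle,\qquad D(\lambda)=\max_\theta\mathcal L(\theta,\lambda).$$

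We abbreviate $Q^\theta_{r+\langle\lambda,g\rangle}$ to $Q^\theta_\lambda$.

**Assumption 1 (Strict Feasibility):** Some policy has $h_i\ge\xi>0$ for all $i$.

Problem (1) is a linear program in the occupancy measure [18]. Hence there is a multiplier $\lambda^\star\ge0$ with $D(\lambda^\star)=\mathcal L(\theta^\star,\lambda^\star)=V^\star$ and $\langle\lambda^\star,h^\star\rangle=0$, where $h^\star=h(\theta^\star)$. Assumption 1 gives $\sum_i\lambda_i^\star\le H/\xi$. We set $R=2H/\xi\ge 2$ and $\Lambda=[0,R]^m$.

**Assumption 2 (Diffuseness):** For some $\Gamma\ge1$ and all $s,s',a$,
$$\Gamma^{-1}\le n\rho(s)\le\Gamma,\qquad nP(s'\,|\,s,a)\le\Gamma.$$

For example, equal-cell discretizations of a system with bounded transition density and uniform initial state satisfy this with $\Gamma$ independent of $n$.

Since $\rho>0$, the policy $\theta^\star$ is optimal from every state for the reward $r+\langle\lambda^\star,g\rangle$. Let $V^\circ,Q^\circ$ be its value functions for that reward, and let $\Delta(s,a)=V^\circ(s)-Q^\circ(s,a)\ge0$. Let $S_\delta$ be the set of states at which at least two actions have $\Delta(s,a)\le\delta$.

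**Assumption 3 (Nondegeneracy):** There are $K,\nu>0$ and $\kappa\in[0,1]$ such that

(a) $|S_\delta|/n\le K\delta+\kappa$ for all $\delta\ge0$;

(b) $D(\lambda)-V^\star\ge\nu|\lambda-\lambda^\star|^2$ for all $\lambda\in\Lambda$.

We call $(m,|A|,\gamma,\xi,\Gamma,K,\nu)$ the *data*. Positive constants $C,c$, and those in $O(\cdot)$, depend only on the data. Constants $C',c'$ may also depend on $\eta$ and $\eta_2$. None depends on $n$, $\kappa$, $t$, or the initial point.

For arrays indexed by $S\times A$ we use the normalized quantities

$$\langle v,v'\rangle=\frac1n\sum_{s,a}v(s,a)v'(s,a),\qquad \|v\|^2=\langle v,v\rangle,\qquad \|v\|_1=\frac1n\sum_{s,a}|v(s,a)|.$$

Inner products of single rows are not normalized. Let $w^\theta(s)=nHd^\theta_\rho(s)$, where $d_\rho^\theta$ is the discounted visitation distribution. The performance difference lemma [19] states that

$$V_\varphi^{\theta'}(\rho)-V_\varphi^\theta(\rho)=\frac1n\sum_sw^{\theta'}(s)\,\langle\theta'(s)-\theta(s),Q_\varphi^\theta(s,\cdot)\rangle. \tag{2}$$

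In particular,

$$\mathcal G(\theta):=V^\star-\mathcal L(\theta,\lambda^\star)=\frac1n\sum_sw^\theta(s)\langle\theta(s),\Delta(s,\cdot)\rangle\ge0.$$

**Lemma 1 (Regularity):** Let Assumptions 1–3 hold, and put $y(\theta)=h(\theta)-h^\star$. For all policies $\theta,\theta'$ and all $\lambda\in\Lambda$:

(a) $\Gamma^{-1}\le w^\theta\le H\Gamma$, and
$$\|w^{\theta'}-w^\theta\|_\infty+\|Q_g^{\theta'}-Q_g^\theta\|_\infty+|h(\theta')-h(\theta)|\le C\|\theta'-\theta\|_1;$$

(b) $\|Q^{\theta'}_\lambda-Q^\theta_\lambda\|_\infty\le\frac Cn\sum_s|\langle\theta'(s)-\theta(s),Q^\theta_\lambda(s,\cdot)\rangle|$, and hence $\|Q^\theta_{\lambda^\star}-Q^\circ\|_\infty\le C\mathcal G(\theta)$;

(c) $\|\theta-\theta^\star\|_1^2+|y(\theta)|^2\le M(\mathcal G(\theta)+\kappa^2)$, where $M\ge1$ depends only on the data.

## III. Algorithm and Convergence

### A. Policy Gradient Primal-Dual (PG-PD) Method

The method of [1] is

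$$\theta_{t+1}=\mathcal P_\Theta\big(\theta_t+\eta_1\nabla_\theta\mathcal L(\theta_t,\lambda_t)\big),\qquad\lambda_{t+1}=\mathcal P_\Lambda\big(\lambda_t-\eta_2h(\theta_t)\big). \tag{3}$$

The gradient has entries $w^\theta(s)Q^\theta_\lambda(s,a)/n$. The effective primal stepsize is therefore $\eta:=\eta_1/n$, and we put $\alpha:=\eta_2/\eta$.

Write $w_t,Q_t,h_t,\mathcal L_t,\mathcal G_t$ for the quantities at $(\theta_t,\lambda_t)$, and define

$$\mu_t=\lambda_t-\lambda^\star,\qquad p_t=\theta_{t+1}-\theta_t,\qquad k_t=\lambda_{t+1}-\lambda_t,$$
$$f_t(s,a)=w_t(s)\big(Q_t(s,a)-V^\circ(s)\big),\qquad J_t=\langle f_t,p_t\rangle.$$

Adding a constant to a row does not change its projection, so $\theta_{t+1}=\mathcal P_\Theta(\theta_t+\eta f_t)$. Thus, for all $v\in\Theta$ and $\lambda\in\Lambda$,

$$\eta\langle f_t,v-\theta_{t+1}\rangle\le\langle p_t,v-\theta_{t+1}\rangle\le\tfrac12\|v-\theta_t\|^2-\tfrac12\|v-\theta_{t+1}\|^2, \tag{4}$$

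$$\langle k_t+\eta_2h_t,\lambda-\lambda_{t+1}\rangle\ge0. \tag{5}$$

Inequality (4) also holds row by row. Taking $v=\theta_t$ in its first part and using (2) gives

$$|p_t(s)|^2\le\eta\langle f_t(s),p_t(s)\rangle,\qquad cJ_t\le\mathcal L(\theta_{t+1},\lambda_t)-\mathcal L_t\le CJ_t. \tag{6}$$

Finally, Assumption 3(b) implies that, for all $\lambda\in\Lambda$,

$$\nu|\lambda-\lambda^\star|^2\le\big[D(\lambda)-\mathcal L(\theta_t,\lambda)\big]+\langle\lambda-\lambda^\star,h_t\rangle. \tag{7}$$

### B. Convergence and Optimality

**Theorem 1 (Last-Iterate Rate):** Let Assumptions 1–3 hold. There is $c_0>0$, depending only on the data, with the following property. If $0<\eta_2\le c_0\min\{1,\eta\}$, then there are $t_0$ and $\kappa_0>0$, depending only on the data, $\eta$, and $\eta_2$, such that for $\kappa\le\kappa_0$, every initial point in $\Theta\times\Lambda$, and every $t\ge t_0$,

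$$|\lambda_t-\lambda^\star|\le C\left(\frac1{\eta t}+\kappa\right),\qquad\mathrm{Err}(\theta_t)\le\frac C{\sqrt\alpha}\left(\frac1{\eta t}+\kappa\right)^{3/2}. \tag{8}$$

Consequently, $\mathrm{Err}(\theta_t)\le C'(1/t+\kappa)^{3/2}$ for every $\kappa\in[0,1]$ and $t\ge1$.

The stepsizes do not depend on a time horizon, and the initial policy is arbitrary. Summing the last bound gives

$$\sum_{t=1}^T\mathrm{Err}(\theta_t)\le C'(1+\kappa^{3/2}T).$$

Thus the total violation, counted without cancellation, stays bounded for $\kappa^{-3/2}$ iterations.

### C. Damping by Projection

The proof has a global part and a local part. Let $e_t=\max\{|\mu_t|,\mathcal G_t\}$. Both lemmas below use the assumptions and the stepsize condition of Theorem 1.

**Lemma 2 (Entry):** For every $\varepsilon_0>0$ there are $t_1$ and $\kappa_1>0$, depending only on $\varepsilon_0$, the data, $\eta$, and $\eta_2$, such that $\kappa\le\kappa_1$ implies $e_t\le\varepsilon_0$ for all $t\ge t_1$.

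**Lemma 3 (Halving):** There are $N\ge1$, depending only on the data, and $\varepsilon_0>0$, depending also on $\eta$ and $\eta_2$, with the following property. Suppose that $N\kappa\le\varepsilon\le\varepsilon_0$, $\varepsilon>0$, and $e_t\le\varepsilon$ for all $t\ge t_1$. Then, for all $t\ge t_1+CN/(\eta\varepsilon)$,

$$e_t\le\varepsilon/2,\qquad\mathrm{Err}(\theta_t)\le C\varepsilon^{3/2}/\sqrt\alpha.$$

The exponent can be understood as follows. If $|\mu_t|\le\varepsilon$, only a fraction $O(\varepsilon)$ of the states can move, each at speed $O(\eta\varepsilon)$. The multiplier then oscillates with frequency at most of order $\sqrt{\eta\eta_2\varepsilon}$. The constraint error is its velocity divided by $\eta_2$, which is of order $\varepsilon^{3/2}/\sqrt\alpha$.

The difficulty is to show that the amplitude keeps shrinking. The squared distance of $\theta_t$ from $\theta^\star$ can be of order $\varepsilon$, which hides the oscillation energy of order $\varepsilon^2$. We therefore compare the trajectory with its own recent past instead of with $\theta^\star$.

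*Proof of Theorem 1:* Take $N,\varepsilon_0$ from Lemma 3 and $t_1,\kappa_1$ from Lemma 2. Let $\kappa_0=\min\{\kappa_1,\varepsilon_0/N\}$ and $\varepsilon_i=2^{-i}\varepsilon_0$.

Apply Lemma 3 successively for $i=0,1,\dots$, as long as $\varepsilon_i\ge N\kappa$. The waiting times form a geometric series. Hence there is $C_0$, depending only on the data, such that for each of these $i$ and all $t\ge t_1+C_0/(\eta\varepsilon_i)$,

$$e_t\le\varepsilon_i,\qquad \mathrm{Err}(\theta_t)\le C\varepsilon_i^{3/2}/\sqrt\alpha.$$

Put $t_0=\max\{2t_1,2C_0/(\eta\varepsilon_0)\}$. Given $t\ge t_0$, choose the smallest $\varepsilon_i$ that is at least $\max\{N\kappa,2C_0/(\eta t)\}$. It is at most twice this maximum, which proves (8). If $t<t_0$ or $\kappa>\kappa_0$, the last claim follows from $\mathrm{Err}\le C$. ∎

## IV. Perturbed Instances and a Lower Bound

### A. Randomly Perturbed CMDPs

**Theorem 2 (Typical Nondegeneracy):** Fix $(S,A,P,g,\gamma,\rho)$ satisfying Assumption 2. Let the rewards $r(s,a)\in[0,1]$ be independent, with densities at most $1/\sigma$. Independently, let $b$ be uniform on a cube $b^0+[0,\sigma]^m\subset[0,H]^m$ on which Assumption 1 holds with a common $\xi$. For $\zeta\in(0,1)$, with probability at least $1-\zeta$, Assumption 3 holds with

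$$K=\frac{6|A|}\sigma,\qquad\nu=\frac{\zeta\sigma}{4mR},\qquad\kappa=\min\left\{1,\frac{m+3+\log_2(1/\zeta)}n\right\}.$$

On this event, under the stepsize condition of Theorem 1,

$$\mathrm{Err}(\theta_t)\le C'\left(\frac1t+\frac{m+3+\log_2(1/\zeta)}{|S|}\right)^{3/2}\quad\text{for all }t\ge1.$$

*Proof:* **Growth.** Fix $r$ and write the dual function as $D_b(\lambda)=F(\lambda)-\langle b,\lambda\rangle$. Let $\mathcal B$ be the closed set of $b\in\mathbb R^m$ for which some $\lambda_b\in\Lambda$ satisfies

$$D_b(\lambda)-D_b(\lambda_b)\ge\nu|\lambda-\lambda_b|^2\quad\text{for all }\lambda\in\Lambda.$$

Adding two such inequalities gives $\langle b-b',\lambda_b-\lambda_{b'}\rangle\ge2\nu|\lambda_b-\lambda_{b'}|^2$. Hence the map $b\mapsto b-2\nu\lambda_b$ is 1-Lipschitz on $\mathcal B$.

For any $\hat b$, let $\hat\lambda$ minimize $D_{\hat b}(\lambda)-\nu|\lambda|^2$ over $\Lambda$. Expanding the square shows that $b=\hat b+2\nu\hat\lambda$ belongs to $\mathcal B$, with $\lambda_b=\hat\lambda$. So the part of $\mathcal B$ inside the cube has an image that contains $b^0+[0,\sigma-2\nu R]^m$. A 1-Lipschitz map does not increase volume. Therefore

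$$\Pr(b\notin\mathcal B)\le2\nu Rm/\sigma=\zeta/2.$$

The same argument with $\nu\downarrow0$ shows that $\lambda^\star$ is almost surely unique.

**Action gaps.** Almost surely, $(V^\circ,\lambda^\star)$ is the unique solution of the linear program

$$\min_{V,\ \lambda\ge0}\ \sum_s\rho(s)V(s)-\langle b,\lambda\rangle$$

subject to

$$V(s)\ge r(s,a)+\langle\lambda,g(s,a)\rangle+\gamma\sum_{s'}P(s'|s,a)V(s')\quad\text{for all }s,a.$$

Its slacks are the numbers $\Delta(s,a)$. If $n+m+1$ given slacks vanish, the corresponding rewards lie in a fixed subspace of dimension at most $n+m$. This has probability zero. Every state has at least one zero slack, so $|S_0|\le m$ almost surely.

Now fix a set $I$ of state-action pairs. If their slacks are positive, convexity shows that $(V^\circ,\lambda^\star)$ is also the unique solution of the program with these constraints deleted. That program does not involve the rewards on $I$. Conditioning on the remaining variables gives

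$$\Pr\big(0<\Delta(s,a)\le\delta\text{ for all }(s,a)\in I\big)\le(\delta/\sigma)^{|I|}.$$

Let $X_\delta$ count the states that have a slack in $(0,\delta]$. Since $2^{X_\delta}$ counts the subsets of these states,

$$\mathbb E\,2^{X_\delta}\le(1+|A|\delta/\sigma)^n.$$

For $\delta_i=2^i\sigma/(n|A|)$, Markov's inequality gives

$$\Pr\big(X_{\delta_i}\ge3\cdot2^i+\log_2(1/\zeta)\big)\le\zeta\,(\mathrm e/8)^{2^i}.$$

These probabilities sum over $i\ge0$ to less than $\zeta/2$. Outside their union, rounding $\delta$ up to the next $\delta_i$ yields

$$|S_\delta|\le m+X_\delta\le6n|A|\delta/\sigma+m+3+\log_2(1/\zeta).\qquad\blacksquare$$

### B. A Matching Lower Bound

Let $n$ be odd and index the states by the integers $j$ with $|j|<n/2$. Take $\gamma=0$, $m=1$, $b=1/2$, and uniform $\rho$ and $P$. At state $j$, action 1 has reward $0$ and utility $1$. Action 0 has reward $1/2+j/n$ and utility $0$.

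Then $\lambda^\star=1/2$, and the action gap at state $j$ is $|j|/n$. At distance $\delta\le 7/2$ from $\lambda^\star$, the slope of $D$ has magnitude

$$\min\{(\lfloor n\delta\rfloor+\tfrac12)/n,\ \tfrac12\}\ge\delta/7.$$

So Assumptions 1–3 hold with $\xi=1/2$, $\Gamma=1$, $K=2$, $\nu=1/14$, and $\kappa=1/n$.

**Theorem 3 (Sharpness):** In this instance, suppose that $\alpha\le1$ and $1/(\eta T)+\kappa\le\alpha/2$. Then there is an initial point, depending on $T$, for which

$$b-V_g^{\theta_T}(\rho)\ge\frac1{23\sqrt\alpha}\left(\frac1{\eta T}+\kappa\right)^{3/2}.$$

*Proof:* Let $x_{t,j}$ be the probability of action 1 at state $j$. The primal update adds $\frac\eta2(\mu_t-j/n)$ to $x_{t,j}$ and clips the result to $[0,1]$.

Put $k=\lfloor n/(2\eta T)\rfloor$ and $\varepsilon=(2k+1)/n$. Then

$$\tfrac14\big(1/(\eta T)+\kappa\big)\le\varepsilon\le\alpha/2.$$

Consider the invertible linear recursion

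$$Y_{t+1}=Y_t+\tfrac\eta2\mu_t,\qquad\mu_{t+1}=\mu_t-\eta_2\varepsilon Y_t.$$

Each step multiplies $\mu_t^2+2\alpha\varepsilon Y_t^2$ by $1+\eta\eta_2\varepsilon/2$. Solve it backward from $\mu_T=0$ and $Y_T=-\sqrt{\varepsilon/(8\alpha)}$. Then $|\mu_t|\le\varepsilon/2$ and $|Y_t|\le1/4$ for $0\le t\le T$.

Set $x_{t,j}=1$ for $j<-k$, set $x_{t,j}=0$ for $j>k$, and set

$$x_{t,j}=\frac12+Y_t-\frac{\eta tj}{2n}\quad\text{for }|j|\le k.$$

The central probabilities remain in $[0,1]$. The outer ones stay clipped because $|\mu_t|<(k+1)/n$. Also, $h_t=\varepsilon Y_t$, and $\lambda_t$ is interior to $\Lambda$. Hence this is a trajectory of (3), and $-h_T=\varepsilon^{3/2}/\sqrt{8\alpha}$. ∎

In this instance, every deterministic policy has $|h|\ge1/(2n)$. Since $V^\star-V_r^\theta(\rho)=\mathcal G(\theta)+h(\theta)/2$, its error is at least $1/(4n)$. For large $n$, Theorem 1 therefore makes every late iterate of PG-PD more accurate than any deterministic policy.

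A large state space alone does not suffice. Duplicating every state leaves $\kappa$ unchanged and, at fixed $\eta$, also leaves the trajectory above unchanged.

## V. Conclusion

For strictly feasible, diffuse, nondegenerate CMDPs, PG-PD with exact gradients and a small enough constant dual stepsize has worst-case last-iterate error of order $(1/t+\kappa)^{3/2}$. Random perturbations give $\kappa=O(1/|S|)$ with high probability. We have not optimized the constants or the entry time. The analysis does not cover sparse transitions or sampled gradients.

## Appendix

### A. Proof of Lemma 1

Let $P_\theta$ be the state transition matrix of $\theta$. Then $w^\theta=n\rho+\gamma P_\theta^\top w^\theta$ and $\sum_sw^\theta(s)=nH$, which give the bounds on $w^\theta$. The upper bound also holds if $\rho$ is replaced by $P(\cdot|s,a)$. Applying (2) with either initial distribution proves the bounds on $h$ and $Q$ in (a) and (b).

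Next,

$$w^{\theta'}-w^\theta=\gamma(I-\gamma P_{\theta'}^\top)^{-1}(P_{\theta'}-P_\theta)^\top w^\theta.$$

The entries of $(P_{\theta'}-P_\theta)^\top w^\theta$ are at most $H\Gamma^2\|\theta'-\theta\|_1$ in magnitude. For $i\ge1$, the entries of $P_{\theta'}^i$ are at most $\Gamma/n$. So the inverse has norm at most $H\Gamma$ on $\ell_\infty$, which completes (a).

For $s\notin S_\delta$, the row $\theta^\star(s)$ is a vertex, and every other action has gap greater than $\delta$. Hence

$$\|\theta-\theta^\star\|_1\le2(K\delta+\kappa)+2\Gamma\mathcal G(\theta)/\delta.$$

Optimizing over $\delta$ and using (a) proves (c). ∎

### B. Proof of Lemma 2

We drop the index $t$ and mark time $t+1$ by $+$. Define $\bar{\mathcal G}=\mathcal G+\kappa^2$ and

$$\Psi=\mathcal L(\theta^\star,\lambda)-\mathcal L(\theta,\lambda)=\mathcal G-\langle\mu,y\rangle,\qquad Z=\frac1{2\eta n}\sum_s\frac{w^{\theta^\star}(s)}{w(s)}|\theta(s)-\theta^\star(s)|^2.$$

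By (2) and the row-wise form of (4),

$$\Psi\le CJ+Z-Z^++\frac C\eta\|w^+-w\|_\infty\|\theta^+-\theta^\star\|^2.$$

Here $\|w^+-w\|_\infty\le C\|p\|$ and $\|\theta^+-\theta^\star\|^2\le\|\theta-\theta^\star\|_1+C\|p\|$. Also $\|p\|^2\le\eta J$ by (6). Lemma 1(c) and Young's inequality give

$$\Psi\le Z-Z^++\bar{\mathcal G}/4+C(1+1/\eta)J. \tag{9}$$

Inequality (5) with $\lambda=\lambda^\star$, together with $h=h^\star+y$, gives

$$\tfrac12|\mu^+|^2-\tfrac12|\mu|^2\le\eta_2\big(\Psi-\mathcal G-\langle h^\star,\lambda^+\rangle\big)+\tfrac12\eta_2^2|y|^2. \tag{10}$$

Since $\Lambda$ is a box, $k_i=-\eta_2\tau_i(h_i^\star+y_i)$ for some $\tau_i\in[0,1]$. Moreover,

$$(h_i^\star+y_i)(y_i^+-h_i^\star)\le(y_i+y_i^+)^2/4.$$

With (6), this yields

$$\begin{aligned}\Psi^+-\Psi+\langle h^\star,k\rangle&\le-cJ+\langle k,h^\star-y^+\rangle\\&\le-cJ+\tfrac12\eta_2(|y|^2+|y^+|^2).\end{aligned} \tag{11}$$

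Set $\beta=1/(8M)$, require $c_0\le1/(4M)$, and define

$$\Phi=\tfrac12|\mu|^2+\eta_2Z+\beta\big(\Psi+\kappa^2-\tfrac12\eta_2|y|^2\big)+(\beta+\eta_2)\langle h^\star,\lambda\rangle.$$

Lemma 1(c) gives $|\langle\mu,y\rangle|\le\bar{\mathcal G}/2+M|\mu|^2/2$. Therefore

$$\Phi\ge|\mu|^2/4+\beta\bar{\mathcal G}/4. \tag{12}$$

Combining (9)–(11), and using $(\eta_2/2+\beta)|y|^2\le\bar{\mathcal G}/4$, we obtain

$$\Phi^+-\Phi\le-\eta_2\big(\bar{\mathcal G}/2+\langle h^\star,\lambda\rangle\big)-\big(c\beta-C\eta_2(1+1/\eta)\big)J+\eta_2\kappa^2.$$

For small $c_0$, the right side is at most $-c'E+\eta_2\kappa^2$, where

$$E=\bar{\mathcal G}+\langle h^\star,\lambda\rangle+J\le C.$$

By (2) and the row-wise form of (4),

$$D(\lambda)-\mathcal L(\theta,\lambda)\le CJ+C\sqrt{J/\eta}.$$

Since $\langle\mu,h\rangle=\langle\mu,y\rangle+\langle h^\star,\lambda\rangle$, inequality (7) gives $|\mu|^2\le C'\sqrt E$. The other terms of $\Phi$ are at most $C'\sqrt E$ by Lemma 1(c). Hence $0\le\Phi\le C'$ and

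$$\Phi^+\le\Phi-c'\Phi^2+\eta_2\kappa^2.$$

Fix $\varsigma>0$ and suppose that $\eta_2\kappa^2\le\min\{\varsigma,c'\varsigma^2/2\}$. While $\Phi\ge\varsigma$, it decreases by at least $c'\varsigma^2/2$ per step. If $\Phi<\varsigma$, then $\Phi^+\le2\varsigma$. Thus $\Phi\le2\varsigma$ from a bounded time onward, and (12) proves the lemma. ∎

### C. Proof of Lemma 3

Put

$$\omega=\sqrt{\eta\eta_2\varepsilon},\qquad\vartheta=\sqrt{\varepsilon/\alpha},\qquad\text{so that}\qquad\omega\vartheta=\eta\varepsilon,\quad\omega=\eta_2\vartheta.$$

The number $N$ will be chosen large, and the constants $C,c$ below do not depend on it. Given $N$, choose $c_0$ and then $\varepsilon_0$ so that $\alpha\le1$ and

$$\max\{\eta_2,\ \sqrt\varepsilon,\ (1+\eta)\varepsilon,\ \omega,\ \vartheta\}\le N^{-2}. \tag{13}$$

We use three time scales:

$$\ell_0=\lceil N^{-1/8}/\omega\rceil,\qquad\ell=\lceil N^{1/2}/\omega\rceil,\qquad T=\lceil N/(\eta\varepsilon)\rceil.$$

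By (13), each is at most twice the quantity inside its ceiling, and $\ell_0\le\ell\le T/N$.

**Step 1: The iterates enter a small face.** Lemma 1(b) gives $\|Q_t-Q^\circ\|_\infty\le C_1\varepsilon$ for $t\ge t_1$, where we take $C_1\ge\sqrt mH$.

At each state, sort the actions by $\Delta$. Call an action *low* if it precedes the first jump of size at least $3C_1\varepsilon$, and *high* otherwise. Low actions have $\Delta\le3|A|C_1\varepsilon$. Each low action has $Q_t$-value at least $C_1\varepsilon$ above that of each high action.

For some threshold $\chi$, the projection has the form

$$\theta_{t+1}(s,a)=\big[\theta_t(s,a)+\eta w_t(s)(Q_t(s,a)-\chi)\big]_+.$$

Either all low actions have $Q_t\ge\chi+C_1\varepsilon/2$, or all high actions have $Q_t\le\chi-C_1\varepsilon/2$. In both cases, the mass on high actions becomes zero or falls by at least $\eta C_1\varepsilon/(2\Gamma)$.

Call a pair $(s,a)$ *allowed* if $\Delta(s,a)\le3|A|C_1\varepsilon$. Let $\Theta_\varepsilon$ be the set of policies supported on allowed pairs. After $C/(\eta\varepsilon)$ steps, $\theta_t\in\Theta_\varepsilon$ for all later times, and we consider only such times.

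The face $\Theta_\varepsilon$ contains $\theta^\star$. It also contains a maximizer of $\mathcal L(\cdot,\lambda)$ whenever $|\lambda-\lambda^\star|\le\varepsilon$, because the optimal $Q$-function then differs from $Q^\circ$ by at most $\sqrt mH\varepsilon$.

**Step 2: Estimates on the face.** By Assumption 3(a), policies in $\Theta_\varepsilon$ agree outside a fixed fraction $C\varepsilon$ of the states, which we call *active*. Any two of these policies are within $C\varepsilon$ in both $\|\cdot\|_1$ and $\|\cdot\|^2$. Also $\mathcal G_t\le C\varepsilon^2$, and $|f_t|\le C\varepsilon$ on allowed pairs. By (6) and Lemma 1(a),

$$|p_t(s)|\le C\eta\varepsilon,\qquad\|p_t\|_1+|h_{t+1}-h_t|\le C\eta\varepsilon^2,\qquad J_t\le C\eta\varepsilon^3. \tag{14}$$

For $v\in\Theta_\varepsilon$, identity (2) and $\|w^v-w_t\|_\infty\le C\varepsilon$ give

$$\mathcal L(v,\lambda_t)-\mathcal L_t=\langle f_t,v-\theta_t\rangle+O(\varepsilon^3). \tag{15}$$

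Define a linear map $B$ by $(Bv)_i=\langle w^{\theta^\star}Q_{g_i}^{\theta^\star},v\rangle$. Its adjoint is $B^\top k=w^{\theta^\star}\sum_ik_iQ^{\theta^\star}_{g_i}$. Lemma 1 gives, on allowed pairs,

$$f_t=-w^{\theta^\star}\Delta+B^\top\mu_t+O(\varepsilon^2). \tag{16}$$

Lemma 1(b) bounds the change of $Q$ caused by one policy step by $CJ_t$. Using also Lemma 1(a), (2), and (14), we get

$$\begin{aligned}f_{t+1}-f_t&=B^\top k_t+O(\eta\varepsilon^3+\varepsilon|k_t|)\quad\text{on allowed pairs},\\h_{t+1}-h_t&=Bp_t+O(\eta\varepsilon^3).\end{aligned} \tag{17}$$

**Step 3: The constraint error is small.** After another $\lceil1/\omega\rceil\le C/(\eta\varepsilon)$ steps, each coordinate $i$ satisfies, at every time,

$$|h_{t,i}|\le C\varepsilon\vartheta,\qquad\text{or}\qquad h_{t,i}>0\ \text{ and }\ \lambda_{t,i}=\lambda_{t+1,i}=0. \tag{18}$$

Indeed, by (14), $h_i$ changes by at most $C_2\varepsilon\vartheta$ during the preceding $\lceil1/\omega\rceil$ steps. Suppose $|h_{t,i}|>(C_2+3)\varepsilon\vartheta$. Then each of these steps pushes $\lambda_i$ in the same direction by more than $3\varepsilon\omega$. Since $|\mu|\le\varepsilon$ throughout, $\lambda_i$ must reach an endpoint and stay there. The endpoint is not $R$, because $\lambda_i^\star\le R/2$. This proves (18).

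We consider only such times from now on. In the second case of (18), $\mu_{t,i}h_{t,i}\le0$. Moreover, either $\lambda_i^\star=0$, or $h_i^\star=0$ and $|h_{t,i}|\le C\varepsilon$. Since $\mathcal L_t-V^\star=\langle\mu_t,h_t\rangle-\mathcal G_t$, we obtain

$$\begin{gathered}|k_t|\le C\varepsilon\omega,\qquad|\langle k_t,h_t\rangle|\le C\eta\varepsilon^3,\\\langle\mu_t,h_t\rangle\le C\varepsilon^2\vartheta,\qquad|\mathcal L_t-V^\star|\le C\varepsilon^2.\end{gathered} \tag{19}$$

Also, $V_r^{\theta_t}(\rho)=\mathcal L_t-\langle\lambda_t,h_t\rangle$. Thus (18) and (19) give

$$\mathrm{Err}(\theta_t)\le C\varepsilon\vartheta=C\varepsilon^{3/2}/\sqrt\alpha.$$

It remains to halve $|\mu_t|$.

**Step 4: The speed is almost nonincreasing.** Let

$$W_t=\|p_t\|^2/\eta+|k_t|^2/\eta_2,\qquad p'=p_{t+1}-p_t,\qquad k'=k_{t+1}-k_t.$$

Firm nonexpansiveness of the two projections gives

$$W_{t+1}-W_t+\frac{\|p'\|^2}\eta+\frac{|k'|^2}{\eta_2}\le2\langle p_{t+1},f_{t+1}-f_t\rangle-2\langle k_{t+1},h_{t+1}-h_t\rangle.$$

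By (14), (17), and (19), the right side equals

$$2\langle p',B^\top k_t\rangle-2\langle Bp_t,k'\rangle+O(\eta\varepsilon^4\omega).$$

The array $p'$ is supported on active states. Young's inequality therefore yields

$$\begin{aligned}W_{t+1}-W_t&\le C\eta\varepsilon|k_t|^2+\eta_2|Bp_t|^2+C\eta\varepsilon^4\omega\\&\le C\eta\varepsilon^3(\omega^2+\varepsilon\omega).\end{aligned}$$

Over at most $T$ steps, $W$ increases by at most

$$CN\eta\varepsilon^3(\eta_2+\sqrt\varepsilon)\le C\eta\varepsilon^3/N. \tag{20}$$

**Step 5: Regret over blocks.** Fix any window of $T$ consecutive times, and write $\operatorname{avg}$ for the average over $t$ in that window. Define

$$\mathcal R_t=\max_{v\in\Theta}\left\{\sum_{\tau=t}^{t+\ell-1}\langle f_\tau,v-\theta_t\rangle-\frac{\|v-\theta_t\|^2}{2\eta}\right\}\ge0.$$

Summing (4) over the block gives

$$\mathcal R_t\le\sum_\tau\big(\langle f_\tau,\theta_\tau-\theta_t\rangle+J_\tau\big).$$

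By (15),

$$\langle f_\tau,\theta_\tau-\theta_t\rangle=\mathcal L_\tau-\mathcal L_t-\langle\lambda_\tau-\lambda_t,h_t\rangle+O(\varepsilon^3).$$

Applying (5), (14), and (19), we obtain

$$\mathcal R_t\le\sum_{\tau=t}^{t+\ell-1}\left(\mathcal L_\tau-\mathcal L_t+\frac{\langle k_t,\mu_\tau-\mu_{t+1}\rangle}{\eta_2}\right)+C\ell(1+\eta)\varepsilon^3.$$

The last term is at most $C\varepsilon^2/\eta_2$ by (13). The differences of $\mathcal L$ telescope in $t$, so by (19) their contribution to the average is at most $C\ell^2\varepsilon^2/T\le C\varepsilon^2/\eta_2$.

Let $\bar\mu_t=\ell^{-1}\sum_{\tau=t}^{t+\ell-1}\mu_\tau$. Then $|\bar\mu_t|\le\varepsilon$ and $\ell|\bar\mu_{t+1}-\bar\mu_t|\le2\varepsilon$. Summation by parts over the window gives

$$\sum_t\langle k_t,\ell\bar\mu_t\rangle\le2(\ell+T)\varepsilon^2,\qquad-\ell\sum_t\langle k_t,\mu_{t+1}\rangle\le\ell\varepsilon^2/2.$$

Hence

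$$\operatorname{avg}\mathcal R_t\le C\varepsilon^2/\eta_2. \tag{21}$$

**Step 6: The block-averaged multiplier is accurate.** Put $\bar\lambda_t=\lambda^\star+\bar\mu_t$, and let $z\in\Theta_\varepsilon$ maximize $\mathcal L(\cdot,\bar\lambda_t)$. Use $v=\theta_t+\vartheta(z-\theta_t)$ in the definition of $\mathcal R_t$. We have $\vartheta\ell\ge\sqrt N/\eta_2$ and $\|v-\theta_t\|^2/\eta\le C\varepsilon^2/\eta_2$. By (15) and the affinity of $\mathcal L$ in $\lambda$,

$$D(\bar\lambda_t)-\mathcal L(\theta_t,\bar\lambda_t)\le(\eta_2\mathcal R_t+C\varepsilon^2)/\sqrt N+C\varepsilon^3.$$

During the block, $h$ changes by at most $C\sqrt N\varepsilon\vartheta$. If $|h_{t,i}|$ exceeds a sufficiently large multiple of $\sqrt N\varepsilon\vartheta$, then (18) shows that $h_i>0$ and $\lambda_i=0$ throughout the block. Such a coordinate has $\bar\mu_{t,i}h_{t,i}\le0$. Therefore

$$\langle\bar\mu_t,h_t\rangle\le C\sqrt N\varepsilon^2\vartheta.$$

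Now (7), (13), and (21) give

$$\operatorname{avg}|\bar\mu_t|^2\le C\varepsilon^2N^{-1/2}. \tag{22}$$

**Step 7: Most states stay close to a vertex.** Put $\delta=N^{-1/8}\varepsilon$, so that $\kappa\le\delta$. For $s\notin S_\delta$, let $a_s$ be the unique action with $\Delta(s,a_s)=0$. Define

$$u_t(s)=1-\theta_t(s,a_s),\qquad U_t=\frac1n\sum_{s\notin S_\delta}\min\{u_t(s),\vartheta\}.$$

Only active states contribute, so $U_t\le C\varepsilon\vartheta$.

Call $t$ *good* if $2\sqrt mH|\bar\mu_t|\le\delta$. By (22), at most a fraction $CN^{-1/4}$ of the window is not good. For good $t$, $s\notin S_\delta$, and allowed $a\ne a_s$, estimate (16) gives

$$\sum_{\tau=t}^{t+\ell-1}\big(f_\tau(s,a_s)-f_\tau(s,a)\big)\ge\ell\left(\frac\delta{2\Gamma}-C\varepsilon^2\right)\ge cN^{3/8}\frac\varepsilon\omega.$$

Form $v$ from $\theta_t$ by moving mass $\min\{u_t(s),\vartheta\}$ to $a_s$ at each $s\notin S_\delta$, taking it proportionally from the other actions. The linear term in $\mathcal R_t$ is then at least $cN^{3/8}\varepsilon U_t/\omega$. The quadratic penalty is at most $\vartheta U_t/\eta=\varepsilon U_t/\omega$.

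For large $N$, good times therefore satisfy $U_t\le CN^{-3/8}\omega\mathcal R_t/\varepsilon$. Including the other times and using (21),

$$\operatorname{avg}U_t\le CN^{-1/4}\varepsilon\vartheta. \tag{23}$$

**Step 8: The average speed is small.** During $\ell_0$ steps, each row moves by at most $C\ell_0\eta\varepsilon\le C\vartheta$. A row outside $S_\delta$ also moves by at most $2u_t(s)+2u_{t+\ell_0}(s)$ in $\ell_1$ norm. Since $|S_\delta|/n\le C\delta$,

$$\|\theta_{t+\ell_0}-\theta_t\|_1\le C(U_t+U_{t+\ell_0})+C\delta\ell_0\eta\varepsilon.$$

By (17) and (19), $f$ changes by at most $C\ell_0\varepsilon\omega$ on allowed pairs during these steps. Writing $f_\tau=f_t+(f_\tau-f_t)$ gives

$$\frac1{\ell_0}\sum_{\tau=t}^{t+\ell_0-1}J_\tau\le\frac{C\varepsilon}{\ell_0}(U_t+U_{t+\ell_0})+C\delta\eta\varepsilon^2+C\ell_0\omega\eta\varepsilon^3.$$

Average this over the window. Shifting the window by at most $\ell_0$ changes the average of a nonnegative sequence by at most $1/N$ times its maximum. By (14) and (23),

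$$\operatorname{avg}J_t\le CN^{-1/8}\eta\varepsilon^3.$$

For the dual speed, (5) and (6) give

$$\frac{|k_t|^2}{\eta_2}\le-\langle k_t,h_t\rangle\le CJ_t+\mathcal L_t-\mathcal L_{t+1}+\langle k_t,h_{t+1}-h_t\rangle.$$

By (14) and (19), the terms after $CJ_t$ average to at most $C\varepsilon^2/T+C\omega\eta\varepsilon^3$. Since $\|p_t\|^2/\eta\le J_t$, we conclude that

$$\operatorname{avg}W_t\le CN^{-1/8}\eta\varepsilon^3.$$

Some time in the window satisfies this bound, and (20) carries it to the end of the window. The window was arbitrary. Hence

$$W_t\le CN^{-1/8}\eta\varepsilon^3\quad\text{for all }t\ge t_1+CN/(\eta\varepsilon). \tag{24}$$

**Step 9: Halving.** For these times, let $z\in\Theta_\varepsilon$ maximize $\mathcal L(\cdot,\lambda_t)$. By (4), (14), (15), and (24),

$$\begin{aligned}D(\lambda_t)-\mathcal L_t&\le J_t+\|p_t\|\,\|z-\theta_{t+1}\|/\eta+C\varepsilon^3\\&\le C(1+\eta)\varepsilon^3+CN^{-1/16}\varepsilon^2.\end{aligned}$$

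Together with (7), (13), and (19), this gives $|\mu_t|^2\le CN^{-1/16}\varepsilon^2$.

Choose $N$, depending only on the data, large enough for Step 7 and so that this bound is at most $\varepsilon^2/4$. Enlarging $N$ if necessary also gives $\mathcal G_t\le C\varepsilon^2\le\varepsilon/2$. Thus $e_t\le\varepsilon/2$. ∎
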